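# Constant-Factor Algorithms for the Threshold Activation Problem in Subcritical Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Threshold Activation Problem (TAP) asks for a smallest seed set whose expected activation is at least $T$. Known approximation ratios grow as $\log T$ when the threshold must be met, and as $\log(1/\alpha)$ when a shortfall of order $\alpha T$ is allowed. We remove this growth on *subcritical* networks, where the weights entering each node sum to at most $1-\gamma$.

Our main algorithm applies to every triggering model combined with external influence. With probability $1-\eta$ it reaches expected activation $T-2\alpha T$ using at most $(\ln(1/\alpha)+7)\,OPT$ seeds. Given efficient samplers for the model, its expected running time on $n$ nodes and $m$ edges is $\tilde O((n+m)(\alpha^{-1}OPT+\alpha^{-2}))$. On subcritical networks, for every $\alpha$, its ratio is at most $2\ln(1/\gamma)+9$ under linear thresholds and $6\ln(1/\gamma)+16$ under independent cascades.

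If $T\le n-1$, or if seeding is cost-effective, these two ratios are attained with no shortfall in polynomial time, using one more seed. Under the same condition, a linear program gives ratio $O(d\log(2/\gamma))$ for all subcritical triggering models with triggering sets of size at most $d$. For independent cascades, the order $\log(1/\gamma)$ is optimal unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

## I. Introduction

A viral marketing campaign recruits a few users of a social network and relies on them to activate others. The *influence maximization* (IM) problem [1] fixes the number of these seed users and maximizes the expected activation $\sigma$. A company that has committed to a level of exposure faces the reverse question, the *threshold activation problem* (TAP): how few seeds give expected activation $T$? We write $OPT$ for the answer.

Kuhnle, Pan, Alim and Thai [2] studied TAP for the triggering model combined with external influence. Their main theorem makes a *cost-effectivity assumption* (CEA), namely that some node has marginal gain at least 1 as long as the threshold is unmet. Under CEA, it states that their algorithm STAB, with probability $1-\eta$, reaches activation $T-2\alpha T$ with ratio $1+4\alpha T+\log T$. The running time is $O(\alpha^{-2}\log(n/\eta)(n+m)|A|)$, where $A$ is the output.

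Better guarantees are known without external influence. Han et al. [3] obtained ratio $\ln(1/\alpha)+O(1)$ with activation $(1-\alpha)T$. For activation at least $T$, Zhang et al. [4] and Han et al. [3] obtained ratio $\ln\frac{nT}{n-T}+O(1)$.

On unrestricted networks the logarithm is necessary, because TAP contains set cover [5]. However, that reduction gives a node many neighbors that each activate it with certainty. The linear threshold model forbids this, since the weights entering a node sum to at most 1, and independent cascade weights are often normalized in the same way. We show that a constant amount of slack in this normalization yields a constant ratio. The slack does not bound the degrees or the influence of a node: the center of a star with weights $1/2$ activates half of the network.

The contributions of this work are as follows.

- We introduce *exclusivity*. A model is $\rho$-exclusive if a $\rho$ fraction of the gain of any seed set comes from users reached by exactly one of its members. When incoming weights sum to at most $1-\gamma$, we prove this with $\rho=\gamma$ for linear thresholds and $\rho=\gamma^3/27$ for independent cascades.
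- We give an algorithm that alternates greedy growth with pruning. For every triggering model with external influence, and without CEA, it reaches $T-2\alpha T$ with ratio
$$\min\{\ln(1/\alpha)+7,\ 2\ln(1/\rho)+9\}.$$
It does not need to know $\rho$. The first term matches the known greedy ratio up to an additive constant, and is below the ratio of [2] whenever $\alpha\ge2/T$. The second term is our main result. It does not depend on $\alpha$, so it persists when the threshold must be met exactly. Given efficient samplers, the factor $\alpha^{-2}|A|$ in the running time of STAB becomes $\alpha^{-1}OPT+\alpha^{-2}$, up to logarithmic factors.
- Under CEA or for $T\le n-1$, a slower polynomial-time algorithm meets the threshold with ratio $\ln(1/\rho)+O(\ln\ln(1/\rho))$ as $\rho\to0$. It also gives a constant ratio for every subcritical triggering model with bounded triggering sets.
- Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the leading term $\ln(1/\rho)$ is optimal, and subcritical independent cascades require ratio $(\frac12-o(1))\ln(1/\gamma)$.

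To our knowledge, these are the first ratios for TAP on subcritical networks that are independent of the threshold, the shortfall and the size of the network.

Section II defines the models and proves the exclusivity bounds. Section III presents the algorithms, and Section IV the lower bounds. Related work is discussed in Section V.

## II. Models of influence

We represent a social network by a loopless directed graph $G=(V,E)$ with $n$ nodes and $m$ edges. In a *triggering model* $\sigma_{trig}$ [1], the nodes $v$ independently draw subsets $T_v$ of their in-neighbors. A node $v$ is activated when it is seeded or when a member of $T_v$ is active.

In the independent cascade (IC) model, each in-neighbor enters $T_v$ independently, with probability equal to the weight of its edge. The linear threshold (LT) model is equivalent to the case $|T_v|\le1$, with each in-neighbor again chosen with probability equal to its weight [1]. In both models, $\mathbb E|T_v|$ is the total weight entering $v$.

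**Definition 1.** Let $\gamma\in(0,1)$. A triggering model is *$\gamma$-subcritical* if $\mathbb E|T_v|\le1-\gamma$ for all $v$.

In such a model, $\Pr[T_v=\emptyset]\ge\gamma$ for all $v$.

For a set function $f$, let $\Delta_vf(A)=f(A\cup\{v\})-f(A)$. For disjoint $X,Y\subseteq V$, define the *gain* and the *exclusive gain* of $Y$ over $X$ by
$$f(Y\mid X)=f(X\cup Y)-f(X),\qquad f^\circ(Y\mid X)=\sum_{v\in Y}\Delta_vf\big((X\cup Y)\setminus\{v\}\big).$$
If $f$ is submodular, adding the members of $Y$ one at a time shows that
$$f^\circ(Y\mid X)\le f(Y\mid X).\tag{1}$$

### A. External influence and reverse reachability

As in [2], external influence $\sigma_{ext}$ is a random set $B\subseteq V$ of additional seeds. It has an arbitrary distribution and is independent of the triggering sets. The combined model $\sigma=\sigma_{trig}\oplus\sigma_{ext}$ has expected activation $\sigma(A)=\mathbb E\,\sigma_{trig}(A\cup B)$.

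For each edge $(c,w)$, call the reversed arc $w\to c$ *live* if $c\in T_w$. All paths in this section follow reversed arcs. Let $R$ be the set of nodes reached by live paths from a uniformly random root, including the root. The root is activated exactly when $R$ contains a seed [6], [7]. Hence
$$\sigma(A)=n\Pr[R\cap(A\cup B)\ne\emptyset],$$
so $\sigma$ is monotone and submodular. For disjoint $X,Y$ we obtain
$$\begin{aligned}
\sigma(Y\mid X)&=n\Pr[R\cap(X\cup B)=\emptyset,\ R\cap Y\ne\emptyset],\\
\sigma^\circ(Y\mid X)&=n\Pr[R\cap(X\cup B)=\emptyset,\ |R\cap Y|=1].
\end{aligned}\tag{2}$$

**Property 1 (Exclusivity).** Let $d\ge1$ be an integer and $\rho\in[0,1]$. The model $\sigma_{trig}$ is *$(d,\rho)$-exclusive* if, for all $X,Y\subseteq V$,
$$\Pr[R\cap X=\emptyset,\ 1\le|R\cap Y|\le d]\ \ge\ \rho\,\Pr[R\cap X=\emptyset,\ R\cap Y\neq\emptyset].\tag{3}$$
We say *$\rho$-exclusive* when $d=1$.

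Every model is $0$-exclusive, and we take $\ln(1/0)=\infty$. The property survives external influence, because we may apply (3) to $X\cup B$ and average over $B$. In particular, a $\rho$-exclusive model satisfies
$$\sigma^\circ(Y\mid X)\ge\rho\,\sigma(Y\mid X)\quad\text{for all disjoint }X,Y.\tag{4}$$

### B. Exclusivity of subcritical models

To prove (3), we fix a shortest live path to $Y$ and bound the probability that its side branches die out before they become equally long. Their survival is controlled by the functions
$$y(t)=1+\frac{e^{\gamma t}-1}{2\gamma},\qquad s(t)=\frac1{y(t)}\qquad(t\ge-1).$$
The function $y$ is increasing and convex, with $y(0)=1$ and $y(t)\ge1+t/2>0$.

**Lemma 1.** For $t\ge0$ and $0\le\ell\le1$,
$$y(t-\ell)\ge(1-\gamma)y(t)+\gamma-\ell/2.\tag{5}$$
Moreover,
$$\int_0^\infty\ln(1-s(t))\,dt\ge\ln(\gamma^2/27).\tag{6}$$

*Proof.* We have $y'=\gamma(y-1)+1/2$. Convexity gives
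$$y(t-\ell)\ge y(t)-\ell y'(t)\ge y(t)-\gamma(y(t)-1)-\ell/2,$$
which is (5).

Next, $-\ln(1-s(t))=\ln\big(1+2\gamma/(e^{\gamma t}-1)\big)$. Its integral over $(0,1]$ is at most $\int_0^1\ln(1+2/t)\,dt=\ln(27/4)$. Its integral over $[1,\infty)$ is at most
$$\int_1^\infty\frac{2\gamma\,dt}{e^{\gamma t}-1}=-2\ln(1-e^{-\gamma})\le\ln(4/\gamma^2).$$
Adding the two bounds gives (6). ∎

**Theorem 1.** Let $\sigma_{trig}$ be $\gamma$-subcritical.

1. If all triggering sets have size at most $d$, the model is $(d,\gamma(\gamma^3/27)^{d-1})$-exclusive. In particular, an LT model is $\gamma$-exclusive.
2. If it is an IC model, with arbitrary degrees, it is $(\gamma^3/27)$-exclusive.

It suffices to prove (3) for each fixed root $u$.

*Proof of part 1.* Call $w$ *branching* if $|T_w|\ge2$. Define the length of a live path as the number of its branching nodes, not counting its last node.

Suppose $R\cap X=\emptyset$ and $R\cap Y\ne\emptyset$. Choose a shortest simple live path $\pi=(w_0,\dots,w_j)$ from $u$ to $Y$, breaking ties first by the number of nodes and then by a fixed order. The last node $v=w_j$ is the only node of $\pi$ in $Y$.

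Fix $\pi$ and $T_{w_0},\dots,T_{w_{j-1}}$. Let $\mathcal D$ be the event, in the remaining triggering sets, that $\pi$ is the chosen path and $R\cap X=\emptyset$. We show that, given $\mathcal D$, we have $|R\cap Y|\le d$ with probability at least $\gamma^d(\gamma^2/27)^{d-1}$.

*Effect of the conditioning.* Replacing one of the remaining triggering sets by $\emptyset$ preserves $\mathcal D$. Indeed, it keeps $\pi$ live, creates no live path, and changes the length of no surviving path.

Reveal the remaining sets one at a time. Given $\mathcal D$ and the sets revealed so far, the next set $T_w$ equals $Z$ with probability proportional to $\Pr[T_w=Z]\,q_Z$, where
$$q_Z=\Pr[\mathcal D\mid\text{revealed sets},\ T_w=Z]\le q_\emptyset.\tag{7}$$
In particular, $T_w$ is empty with conditional probability at least $\gamma$.

*The exploration.* Initially the nodes of $\pi$ are *seen*, and $v$ is *pending* with label 0. For $i=0,\dots,j-1$, the unseen members of $T_{w_i}$ become seen and pending. Their label is the number of branching nodes among $w_{i+1},\dots,w_{j-1}$.

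Only a branching $w_i$ contributes new nodes, and it contributes at most $d-1$. Thus at most $d$ nodes have label 0, and at most $d-1$ have each label $t\ge1$. We first reveal the triggering sets of the nodes with label 0, which then cease to be pending. With conditional probability at least $\gamma^d$ these sets are all empty. Suppose that they are.

Now repeatedly remove a pending node $w$, with label $t\ge1$, and reveal $T_w$. Its unseen members become seen and pending. They receive label $t$ if $|T_w|=1$, and label $t-1$ otherwise. The exploration *fails* as soon as a new node receives label 0. It *succeeds* if no pending node remains.

A node with label $t$ was discovered by a simple live path that is shorter than $\pi$ by $t$. Hence no node with a positive label lies in $Y$. On success, $R$ is the set of seen nodes, and so $|R\cap Y|\le d$.

*Probability of success.* Let $\Psi$ be the product of $1-s(t)$ over the pending nodes, where $t$ is the label of the node. It ends at 1 on success and at 0 on failure. We claim that $\Psi$ is a submartingale given $\mathcal D$.

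Put $z=s(t-1)$. Revealing $T_w=Z$ replaces the factor $1-s(t)$ by at least
$$\psi(Z)=\begin{cases}1&Z=\emptyset,\\ 1-s(t)&|Z|=1,\\ (1-z)^{|Z|}&|Z|\ge2.\end{cases}$$
For $i\ge2$, Bernoulli's inequality and (5) with $\ell=1$ give
$$1-(1-z)^i\le\frac i2\big(1-(1-z)^2\big)\le\frac{i}{y(t-1)+1/2}\le\frac{i\,s(t)}{1-\gamma}.$$
Let $p_1=\Pr[|T_w|=1]$. Subcriticality gives
$$\mathbb E\big[|T_w|;\,|T_w|\ge2\big]\le1-\gamma-p_1\le(1-\gamma)(1-p_1).$$
Therefore, without conditioning, $\mathbb E[1-\psi(T_w)]\le p_1s(t)+(1-p_1)s(t)=s(t)$. Equivalently,
$$\sum_Z\Pr[T_w=Z]\,\big(\psi(Z)-1+s(t)\big)\ge0.$$
Only the term $Z=\emptyset$ can be positive. By (7), the sum stays nonnegative when its terms are weighted by $q_Z$. This proves the claim.

The probability of success is therefore at least the initial value of $\Psi$, which is at least $\prod_{t\ge1}(1-s(t))^{d-1}$. Since $\ln(1-s)$ is increasing, (6) bounds this product below by $(\gamma^2/27)^{d-1}$. ∎

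*Proof of part 2.* This time, give an arc of probability $p$ the length $1-p$. We use Harris's inequality [8], which states that decreasing events of independent bits are positively correlated.

We first claim that in any $\gamma$-subcritical IC network, if the arcs leaving $w$ have total probability $P$ and $t>0$, then
$$\Pr[\text{no simple live path from }w\text{ has length}\ge t]\ \ge\ (1-s(t))^{P/(1-\gamma)}\ \ge\ 1-s(t).\tag{8}$$

We use induction on the number of nodes, the case of one node being trivial. Consider an arc leaving $w$ with probability $p$ and length $\ell=1-p$. It begins a simple live path of length at least $t$ with probability at most $p\,s(t-\ell)$. For $t>\ell$ this follows by induction in the network without $w$. For $t\le\ell$ it holds because $s(t-\ell)\ge1$.

Let $r=p/(1-\gamma)\le1$, and abbreviate $s=s(t)$. Use the binomial series, then the bound $\frac{i-r}{i+1}\ge\frac{1-r}2$ for $i\ge1$, and then (5):
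$$\begin{aligned}
1-(1-s)^r&=rs\sum_{h\ge0}s^h\prod_{i=1}^h\frac{i-r}{i+1}\ \ge\ \frac{r}{y(t)-(1-r)/2}\\
&=\frac{p}{(1-\gamma)y(t)+\gamma/2-\ell/2}\ \ge\ p\,s(t-\ell).
\end{aligned}$$
So the arc begins no such path with probability at least $(1-s)^r$. Harris's inequality over the arcs leaving $w$ gives (8).

Now choose a shortest live path $\pi=(w_0,\dots,w_j)$ from $u$ to $Y$, breaking ties by a fixed order. Lengths are positive, so $\pi$ is simple and $v=w_j$ is its only node in $Y$. Fix $\pi$ and condition on its arcs being live. The event $\mathcal D$ that $\pi$ is chosen and $R\cap X=\emptyset$ is decreasing in the other arcs.

Let $t_i$ be the length of $\pi$ from $w_i$ to $v$. Let $\mathcal E$ be the intersection of the following decreasing events:

- $T_v=\emptyset$;
- for each $i<j$, once the other nodes of $\pi$ are deleted, no simple live path from $w_i$ has length at least $t_i$.

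On $\mathcal D\cap\mathcal E$ we have $R\cap Y=\{v\}$. Indeed, a simple live path from $u$ to another node of $Y$ would leave $\pi$ for the last time at some $w_i$ with $i<j$. By minimality of $\pi$, its remaining length would be at least $t_i$, contrary to $\mathcal E$.

If the arc $w_i\to w_{i+1}$ has probability $p$, the other arcs leaving $w_i$ have total probability at most $1-\gamma-p$. The exponent in (8) is then at most $1-p=t_i-t_{i+1}$. By Harris's inequality, monotonicity of $s$, and (6),
$$\Pr[\mathcal E\mid\mathcal D]\ge\gamma\prod_{i<j}(1-s(t_i))^{t_i-t_{i+1}}\ge\gamma\exp\int_0^\infty\ln(1-s(t))\,dt\ge\frac{\gamma^3}{27}.$$
Summing over $\pi$ proves (3). ∎

## III. Threshold Activation Problem

**Problem 1 (TAP).** Given $G$, a model $\sigma=\sigma_{trig}\oplus\sigma_{ext}$ and a threshold $1\le T\le n$, find a smallest set $A\subseteq V$ with $\sigma(A)\ge T$.

We assume $\sigma(\emptyset)<T$, so that $OPT\ge1$. For the running times, arithmetic has unit cost, and we assume *efficient samplers*: $T_v$ can be drawn in time $O(1+\operatorname{indeg}v)$, and $B$ in expected time $\tilde O(1+\mathbb E|B|)$. The latter is possible after preprocessing when $B$ is given by a list of scenarios or by independent node probabilities. The notation $\tilde O$ hides factors polylogarithmic in $n$ and in the reciprocals of the accuracy and failure parameters.

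We first analyze one round of growth and pruning for a general submodular function. We then apply the analysis to a sampled estimate of $\sigma$, and finally remove the shortfall.

### A. Results when $f$ is approximately exclusive

Let $f$ be monotone and submodular, and let $k\ge1$ and $L\ge3$ be integers. A *round* starts from a set $K$ with $|K|\le k$ and has two steps.

- **Grow.** Add to $K$ a new node of largest marginal gain, $Lk$ times or until no node is left. Call the result $S$.
- **Prune.** Let $K'$ consist of the $\min\{k,|S|\}$ nodes $v\in S$ with the largest values of $\Delta_vf(S\setminus\{v\})$.

Suppose that $S$ fails to overtake a set $C$ of size $k$. Then both sets are nearly as good as their union, and exclusivity forces their *intersection* to be nearly as good too. Pruning recovers a set of comparable value, which is a better start for the next round.

**Theorem 2.** Let $|C|\le k$, and put $a=f(C\setminus S\mid S)$ and $b=f(S\setminus C\mid C)$. Suppose $a>0$ and $b\le2a$. Then
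$$a\le e^{2-L}\big(f(C)-f(K)\big).\tag{9}$$
Suppose also that, for some $\rho\in(0,1]$,
$$f^\circ(Y\mid X)\ge\tfrac\rho2\,f(Y\mid X)-a\quad\text{for all disjoint }X,Y\subseteq S\cup C.\tag{10}$$
Then
$$f(C)-f(K')\le17a/\rho^2.\tag{11}$$

*Proof.* Since $a>0$, we have $S\ne V$, so all $Lk$ greedy steps were made. Some node of $C\setminus S$ has marginal gain at least $a/k$ over $S$. By submodularity, every greedy step gained at least $a/k$.

Let $S'$ be the set held $2k$ steps before the end. Then
$$f(C)-f(S')\ge f(C)-f(S)+2a=(a-b)+2a\ge a.$$
On the other hand, each greedy step gains at least a $1/k$ fraction of the current deficit relative to $f(C)$. Hence
$$f(C)-f(S')\le(1-1/k)^{(L-2)k}\big(f(C)-f(K)\big),$$
and (9) follows.

Let $I=S\cap C$ and $U=S\cup C$. By the definition of $f^\circ$ and (1),
$$f^\circ(U\setminus I\mid I)=f^\circ(C\setminus S\mid S)+f^\circ(S\setminus C\mid C)\le a+b\le3a.$$
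So (10) gives $f(U)-f(I)\le8a/\rho$. Since $f(U)=f(S)+a$, we obtain $f(S)-f(I)\le8a/\rho-a$.

The set $I$ is a subset of $S$ of size at most $k$. By the pruning rule and (1),
$$f^\circ(S\setminus K'\mid K')\le f^\circ(S\setminus I\mid I)\le8a/\rho-a.$$
A second use of (10) gives $f(S)-f(K')\le16a/\rho^2$. Finally $f(C)\le f(S)+a$, which yields (11). ∎

### B. Scalable bicriteria algorithm for $\sigma_{trig}\oplus\sigma_{ext}$

#### 1) Description of algorithm

A *sample* consists of $N$ independent copies $(R_i,B_i)$ of the pair $(R,B)$. It defines the monotone submodular function
$$\hat\sigma(A)=\frac nN\,\big|\{i:R_i\cap(A\cup B_i)\ne\emptyset\}\big|.$$
Algorithm 1 runs rounds on $\hat\sigma$ for increasing guesses $k$ of $OPT$. It tries every relevant $L$, so it does not need to know $\rho$. Its parameters are
$$\Lambda=\lceil\ln(1/\alpha)\rceil+5,\qquad\beta=\alpha T/5,\qquad\delta=\eta/(3n^3).$$

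It uses three sampling routines, constructed in Section III-B2. Each meets its specification with probability at least $1-\delta$.

- **Screen** either returns a node $v$ with $\sigma(\{v\})\ge T$, or reports that $\sigma_{trig}(\{v\})\le4T$ for all $v$. It takes time $\tilde O(n+m)$.
- **Sample**$(k)$ draws $\tilde O(nk/(\alpha T))$ pairs. Let $x$ be $\sigma(Y\mid X)$ or $\sigma^\circ(Y\mid X)$, for any disjoint $X,Y$ with $|X\cup Y|\le(\Lambda+2)k$. The corresponding quantity $\hat x$ for $\hat\sigma$ satisfies
$$|\hat x-x|\le x/3+\beta.\tag{12}$$
- **Test** takes at most $\Lambda^2$ sets and draws $\tilde O(n/(\alpha^2T))$ fresh pairs. It accepts every set with $\sigma\ge T-\alpha T$ and rejects every set with $\sigma<T-2\alpha T$.

**Algorithm 1: Grow and Prune**

1. Run Screen. If it returns a node $v$, return $\{v\}$.
2. Set $A=V$ and $k=1$.
3. Obtain $\hat\sigma$ from Sample$(k)$.
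4. For each $L=3,\dots,\Lambda$, start from $K=\emptyset$ and perform $\Lambda$ rounds on $\hat\sigma$. After each round, record $S$ as a *candidate* and replace $K$ by $K'$.
5. Run Test on the candidates from step 4. Replace $A$ by a smallest set among $A$ and the accepted candidates.
6. If $|A|\le k$, return $A$. Otherwise set $k=\min\{n,\lceil(1+1/\Lambda)k\rceil\}$ and go to step 3.

**Theorem 3 (Main theorem).** Consider an instance of TAP in which $\sigma_{trig}$ is $\rho$-exclusive, where $\rho=0$ is allowed. Let $\alpha\in(0,1/2)$ and $\eta\in(0,1)$. With probability at least $1-\eta$, the set $A$ returned by Algorithm 1 satisfies

1. $\sigma(A)\ge T-2\alpha T$;
2. $|A|\le\min\{\ln(1/\alpha)+7,\ 2\ln(1/\rho)+9\}\cdot OPT$.

With efficient samplers, the expected running time is $\tilde O\big((n+m)(\alpha^{-1}OPT+\alpha^{-2})\big)$.

In particular, for a $\gamma$-subcritical model the ratio is at most $2\ln(1/\gamma)+9$ under LT, and at most $6\ln(1/\gamma)+16$ under IC.

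*Proof.* There are at most $n$ iterations of steps 3–6. All calls therefore meet their specifications except with probability $(2n+1)\delta\le\eta/n^2$. Assume that they do. Statement 1 is then immediate.

*Size of the solution.* If the algorithm returns in step 1, or with $k<OPT$, then $|A|\le OPT$. Otherwise consider the first iteration with $k\ge OPT$. It has $k\le(1+1/\Lambda)OPT$.

Let $C$ be an optimal solution and $v\in C$. By minimality of $C$,
$$\sigma(C)\le\sigma(C\setminus\{v\})+\sigma_{trig}(\{v\})<5T.$$
By (12), the initial deficit $D_0=\hat\sigma(C)-\hat\sigma(\emptyset)$ is at most $7T$.

Call a candidate $S$ *bad* if $\sigma(S)<T-\alpha T$. Every candidate that is not bad is accepted. We check that a round producing a bad candidate satisfies the hypotheses of Theorem 2 for $f=\hat\sigma$.

Let $a^*=\sigma(C\setminus S\mid S)$ and $b^*=\sigma(S\setminus C\mid C)$. Then $a^*-b^*=\sigma(C)-\sigma(S)>\alpha T$. By (12), their estimates satisfy
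$$a\ge\tfrac23a^*-\beta\ge\tfrac7{15}\alpha T\ge2\beta,$$
$$b\le\tfrac43(a^*-\alpha T)+\beta\le2a+3\beta-\tfrac43\alpha T\le2a.$$
Also $|S\cup C|\le(\Lambda+2)k$. For disjoint $X,Y\subseteq S\cup C$, (4) and (12) thus give
$$\hat\sigma^\circ(Y\mid X)\ge\tfrac23\rho\,\sigma(Y\mid X)-\beta\ge\tfrac\rho2\,\hat\sigma(Y\mid X)-2\beta,$$
which implies (10). Moreover, since $e^{2-\Lambda}\le\alpha/e^3<\alpha/15$, every bad candidate has
$$a>e^{2-\Lambda}D_0.\tag{13}$$

For $L=\Lambda$, the first candidate cannot be bad, because (9) would contradict (13). Its size is at most
$$\Lambda k\le(\Lambda+1)\,OPT\le(\ln(1/\alpha)+7)\,OPT.$$

Now suppose $\rho>0$ and let $L=\lceil2\ln(1/\rho)\rceil+6$. If $L\ge\Lambda$, the bound $(\Lambda+1)OPT$ already proves statement 2. If $L<\Lambda$, suppose that all $\Lambda$ candidates for this $L$ are bad. By (9) and (11), in each round the deficit $\hat\sigma(C)-\hat\sigma(K)$ is positive and is multiplied by at most
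$$17e^{2-L}/\rho^2\le1/e.$$
In the last round, (9) then gives $a\le e^{1-\Lambda}D_0$, contrary to (13). So one of these candidates is accepted. Since $L+1\le\Lambda$, its size is at most
$$(L+1)k\le(L+2)\,OPT\le(2\ln(1/\rho)+9)\,OPT.$$
This proves statement 2. The bounds for LT and IC follow from Theorem 1.

*Running time.* Let $q=\max_v\sigma_{trig}(\{v\})$. Each node lies in $R$ with probability at most $q/n$, and $\mathbb E|B|\le\sigma(\emptyset)<T$. One pair is therefore drawn in expected time $\tilde O((n+m)(q+T)/n)$.

A round takes time linear in $n$ plus the total size of the sample. For the growth step, keep the nodes in buckets by their numbers of uncovered pairs, as in [6]. For pruning, count the pairs covered by exactly one node of $S$ and not by $B_i$. Testing a candidate also takes linear time.

Hence, if $q\le4T$, an iteration takes expected time $\tilde O((n+m)(k/\alpha+\alpha^{-2}))$. There are $O(\Lambda\log(2n))$ iterations. When all calls succeed, $|A|\le(\Lambda+1)OPT$ after the iteration analyzed above, so every iteration has $k\le2(\Lambda+1)OPT$.

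An iteration with larger $k$, or with $q>4T$, is started with probability at most $\eta/n^2$. It uses fresh samples, and $k,q\le n$, so its expected cost is at most $n^2$ times the stated bound. Such iterations do not change the order of the expectation. ∎

#### 2) Estimation of $\sigma_{trig}\oplus\sigma_{ext}$

We use Bernstein's inequality: a binomial variable with mean $M$ deviates from $M$ by at least $t$ with probability at most $2\exp(-t^2/(2M+2t/3))$. For an event concerning $(R,B)$, let $x$ be $n$ times its probability and $\hat x$ be $n$ times its frequency in the sample.

**Lemma 2.** Fix $J$ events and any $\beta>0$. If $N\ge(7n/\beta)\ln(2J/\delta)$, then with probability at least $1-\delta$ all $J$ events satisfy $|\hat x-x|\le x/3+\beta$.

*Proof.* Take $M=Nx/n$ and $t=M/3+N\beta/n$. Since $M\le3t$, Bernstein's bound is at most $2e^{-t/7}\le\delta/J$. Apply a union bound. ∎

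*Sample.* There are at most $(2n+1)^{(\Lambda+2)k}$ relevant pairs $(X,Y)$, and each contributes the two events in (2). Lemma 2 gives the specification.

*Screen.* Apply Lemma 2 to the $n$ events $v\in R$, with $T/2$ in place of $\beta$. Here $x=\sigma_{trig}(\{v\})$. Draw the sets $R_i$ one at a time, and return $v$ as soon as it lies in more than $2TN/n$ of them.

If $v$ is returned, its estimate on the full sample would also exceed $2T$. Hence $\sigma_{trig}(\{v\})\ge\frac34\cdot\frac{3T}2>T$. If no node is returned, every node has $\sigma_{trig}(\{v\})\le\frac32\cdot\frac{5T}2<4T$. Each node is visited $O(\log(n/\delta))$ times, which gives the time bound.

*Test.* Draw $N=\lceil10n\ln(2\Lambda^2/\delta)/(\alpha^2T)\rceil$ pairs, and accept a set if its estimated activation is at least $T-\frac32\alpha T$. Binomial tails are monotone in the mean, so it suffices to consider true activations $T-\alpha T$ and $T-2\alpha T$. Bernstein's inequality with $M\le NT/n$ and $t=N\alpha T/(2n)$ bounds the error probability for each set by $\delta/\Lambda^2$.

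### C. Approximation ratios

We now remove the shortfall. Call $\mu\in(0,1]$ a *margin* of the instance if every set $A$ with $\sigma(A)<T$ has a node $v$ with $\Delta_v\sigma(A)\ge\mu$.

The assumption CEA of [2] says that 1 is a margin. Without CEA, $1-T/n$ is a margin whenever $T<n$, as used in [4]. Indeed, if $\sigma(A)<T$, some node is inactive with probability greater than $1-T/n$, and seeding it gains at least that much. Thus $1/\mu\le n$ is available whenever $T\le n-1$.

**Corollary 1.** Let $\sigma_{trig}$ be $\rho$-exclusive, and let a margin $\mu$ and efficient samplers be given. In expected time $\tilde O((n+m)T^2/\mu^2)$ one can find a set $A$ that, with probability at least $1-\eta$, satisfies
$$\sigma(A)\ge T,\qquad|A|\le\big(\min\{\ln(T/\mu),\ 2\ln(1/\rho)\}+9\big)\,OPT+1.$$

*Proof.* Run Algorithm 1 with $\alpha=\mu/(6T)$ and failure probability $\eta/2$. If Screen returns a node, we are done. Otherwise we obtain a set $A$ with $\sigma(A)\ge T-\mu/3$.

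Estimate the $n$ marginal gains over $A$ on a fresh sample, using Lemma 2 with $\beta=\mu/12$ and failure probability $\eta/2$. Add a node with the largest estimate. If $\sigma(A)<T$, this estimate is at least $\frac23\mu-\frac1{12}\mu=\frac7{12}\mu$. The true gain is then at least $\frac34\cdot\frac\mu2>\frac\mu3$, so the threshold is met.

The bounds on size and time follow from Theorem 3 and $OPT\le\lceil T\rceil$. ∎

At the cost of a larger polynomial running time, we can improve the leading constant and handle all $d$.

**Theorem 4.** Let $\sigma_{trig}$ be $(d,\rho)$-exclusive, with $d$, $\rho>0$, a margin $\mu$ and efficient samplers given. For $\varepsilon\in(0,1)$, let
$$\lambda=\frac1{1-\varepsilon}\ln\Big(1+\frac{(2/\varepsilon)^d}{\rho}\Big).$$
In expected time polynomial in $n$, $1/\mu$ and $\log(1/\eta)$, one can find a set $A$ that, with probability at least $1-\eta$, satisfies $\sigma(A)\ge T$ and $|A|\le\lambda\,OPT+2$.

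*Proof.* For $x\in[0,1]^V$, write $x(R)=\sum_{v\in R}x_v$ and
$$F(x)=n\,\mathbb E\min\{1,\ |R\cap B|+x(R)\}.$$
This function agrees with $\sigma$ on indicator vectors.

*Rounding without loss.* Let $H=\{v:x_v\ge1/\lambda\}$. Let $Y$ contain each $v\notin H$ independently with probability $1-e^{-\lambda x_v}$. We claim that
$$\mathbb E\,\sigma(H\cup Y)\ge F(x).\tag{14}$$

Outcomes in which $R$ meets $H\cup B$ count fully on the left. Let $\mathcal E$ be the event that $R$ avoids $H\cup B$, and put $t=\lambda x(R)$. Given an outcome $(R,B)$ in $\mathcal E$, the set $Y$ meets $R$ with probability $1-e^{-t}$. Since $e^z-1\le2z$ on $[0,1]$, we also have
$$\Pr_Y[1\le|R\cap Y|\le d]\le e^{-t}\sum_{j=1}^d\frac{(2t)^j}{j!}\le(2/\varepsilon)^d\big(e^{-(1-\varepsilon)t}-e^{-t}\big).$$

Let $c=\rho(\varepsilon/2)^d$. Apply (3) with $X=H\cup B$, and average over $B$ and $Y$. This gives
$$\mathbb E[e^{-(1-\varepsilon)t}-e^{-t};\mathcal E]\ \ge\ c\,\mathbb E[1-e^{-t};\mathcal E]\ \ge\ c\,\mathbb E[1-e^{-(1-\varepsilon)t};\mathcal E].$$
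Hence
$$\mathbb E[1-e^{-t};\mathcal E]\ge\mathbb E[\varphi(x(R));\mathcal E],\qquad\text{where }\varphi(z)=(1+c)\big(1-e^{-(1-\varepsilon)\lambda z}\big).$$
The function $\varphi$ is concave and increasing, with $\varphi(0)=0$ and $\varphi(1)=1$. So $\varphi(z)\ge\min\{1,z\}$, and (14) follows.

*The algorithm.* Let $\xi=\mu/12$. Draw a sample whose empirical version $\hat F$ of $F$ satisfies $|\hat F-F|\le\xi$ on $[0,1]^V$, with probability at least $1-\eta/2$. A polynomial number of pairs suffices. Indeed, both functions are $n$-Lipschitz in the $\ell_1$ norm, so we may use Hoeffding's inequality and a union bound over a grid of mesh $\xi/(3n^2)$.

Minimize $x(V)$ subject to $\hat F(x)\ge T-\xi$. This is a linear program, and its value is at most $OPT$. Include each node independently with probability $\min\{1,\lambda x_v\}$. By monotonicity and (14), the resulting set has expected $\hat\sigma$-value at least $F(x)-\xi\ge T-3\xi$.

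We make this choice deterministic by pipage rounding [9]. The expectation is explicitly computable, and it is convex when probability is moved from one node to another. We can therefore move probability, without decreasing the expectation, until at most one node is fractional. Round that node up.

The resulting set has at most $\lceil\lambda\,OPT\rceil$ nodes and true activation at least $T-4\xi=T-\mu/3$. Add one node as in Corollary 1. ∎

Take $\varepsilon=1/2$ and apply Theorem 1. Every $\gamma$-subcritical triggering model with sets of size at most $d$ then has
$$\lambda\le d\,\big(6\ln(1/\gamma)+10\big).$$
For $d=1$ and small $\rho$, the choice $\varepsilon=1/\ln(1/\rho)$ gives $\lambda=\ln(1/\rho)+O(\ln\ln(1/\rho))$. As $\gamma\to0$, this is $(1+o(1))\ln(1/\gamma)$ for subcritical LT and $(3+o(1))\ln(1/\gamma)$ for subcritical IC.

## IV. Hardness of approximation

We use a theorem of Chlebík and Chlebíková [10], which builds on Trevisan [11]. There is an absolute constant $c_0$ such that, for every sufficiently large fixed $\Delta$, minimum dominating set in graphs of maximum degree at most $\Delta$ is NP-hard to approximate within $\ln\Delta-c_0\ln\ln\Delta$.

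**Theorem 5.** Assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$, and fix sufficiently small $\gamma,\rho>0$. A randomized polynomial-time algorithm for TAP that meets the threshold must have ratio at least

1. $\frac12\ln(1/\gamma)-O(\ln\ln(1/\gamma))$ on $\gamma$-subcritical IC models;
2. $\ln(1/\rho)-O(\ln\ln(1/\rho))$ on $\rho$-exclusive IC models.

Both bounds hold under CEA and without external influence.

*Proof.* Let $\Gamma$ be a graph on $\nu$ vertices whose closed neighborhoods have size at most $h$. Its domination number $\kappa$ is at least $\nu/h$.

Both constructions have one *terminal*, without incoming edges, for each vertex of $\Gamma$. Both also contain $\lceil T\rceil$ isolated nodes. A seed set with activation below $T$ omits one of these, so CEA holds. Edges below point in the direction of influence.

*Part 1.* Put
$$D=\lfloor1/(2\gamma)\rfloor,\qquad h=\lfloor\sqrt{D/32}\rfloor,\qquad p=(1-\gamma)/2.$$
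A *gadget* for a vertex $z$ is a complete binary tree of depth $D$, with edges of weight $p$ directed toward the root. Each leaf receives an edge of weight $1/(2h)$ from each terminal in the closed neighborhood of $z$. The root sends edges of weight $1/2$ to $M$ further nodes. The resulting network is $\gamma$-subcritical.

Suppose that only terminals are seeded. If they do not dominate $z$, the gadget stays inactive. Otherwise its leaves are active independently, with a common probability $x\in[1/(2h),1]$. Its root is then active with probability $\Phi^D(x)$, the $D$-fold iterate of $\Phi(x)=1-(1-px)^2$. The map $\Phi$ is increasing, and
$$\frac1{\Phi(x)}=\frac1{1-\gamma}\Big(\frac1x+\frac p{2-px}\Big).$$

Each level increases the reciprocal by at least $1/8$, so $\Phi^D(x)\le8/D$. Since $p/(2-px)$ increases with $x$, each level multiplies the gap between two reciprocals by at most $1/(1-\gamma)$. Also $(1-\gamma)^{-D}\le2$. With $q=\Phi^D(1/(2h))$, it follows that
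$$0\le\frac1q-\frac1{\Phi^D(x)}\le4h,\qquad\text{and so}\qquad1\le\frac{\Phi^D(x)}q\le1+\frac{32h}D\le1+\frac1h.$$
Thus the root hardly responds to the number of seeds that dominate $z$, once there is one.

Let $g=qM/2$, and choose $M$ so that $2^{D+1}\le g/h$. A gadget of a dominated vertex then has expected activation between $g$ and $(1+2/h)g$. Give each vertex $W$ gadgets, where $Wg\ge h(2^{D+1}+M)$, and set $T=\nu Wg$. The numbers $M$ and $W$ depend only on $\gamma$, so the construction has polynomial size. Every dominating set is feasible, and hence $OPT\le\kappa$.

Conversely, let $A$ be feasible, and let its terminals dominate $\nu'$ vertices. Every nonterminal seed reaches at most $Wg/h$ nodes, and every seeded terminal contributes $1\le Wg/h$ for itself. Therefore
$$\nu Wg\le\sigma(A)\le(1+2/h)\,\nu'Wg+|A|\,Wg/h.$$
So $\nu-\nu'\le2\kappa+|A|/h$. Adding the undominated vertices to the terminals of $A$ gives a dominating set of size at most $(1+1/h)|A|+2\kappa$.

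A ratio $\lambda$ for TAP thus gives ratio $(1+1/h)\lambda+2$ for dominating set. Part 1 follows, since $\ln h=\frac12\ln(1/\gamma)-O(1)$.

*Part 2.* Let $h$ be the largest integer with $h\lceil\ln h\rceil+1\le1/\rho$, and let $M=\lceil\ln h\rceil$. Give each vertex $z$ of $\Gamma$ a set of $M$ new nodes. Each receives an edge of weight 1 from every terminal in the closed neighborhood of $z$. Set $T=\nu M$, so that $OPT\le\kappa$.

To check (3) with $d=1$, we may assume that $X$ and $Y$ are disjoint. Each terminal in $Y$, taken as the root, counts on the left side. It lies in $R$ for at most $hM+1\le1/\rho$ roots. Any root that counts on the right side, and whose set $R$ contains no terminal of $Y$, is itself the only node of $R\cap Y$. It therefore counts on the left as well. So the model is $\rho$-exclusive.

A feasible $A$ satisfies $\nu M\le\nu'M+|A|$, and so yields a dominating set of size at most $(1+1/M)|A|$. Part 2 follows, since $\ln h=\ln(1/\rho)-O(\ln\ln(1/\rho))$. ∎

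## V. Related work

Kempe et al. [1] defined the triggering model and proved its submodularity. Reverse reachable sampling is due to Borgs et al. [6], and Tang et al. [7] developed it for triggering models. Seddighin [12] and Zhang [13] recently solved IM within $1-1/e-\varepsilon$ in nearly linear time for every budget. At constant accuracy those running times are better than ours, but the approximation guarantee remains that of the greedy algorithm.

For TAP, Goyal et al. [14] proved the bicriteria ratio $1+\ln(1/\alpha)$ with exact values of $\sigma$. Zhang et al. [4] removed the shortfall using one additional seed, a device that we reuse in Corollary 1. The model of external influence and CEA are from Kuhnle et al. [2]. Han et al. [3] treated general node costs, which we do not, and they also validate candidates on fresh samples. The ratios in all four works grow with the threshold or with the inverse shortfall.

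Exclusivity is related to the curvature of Conforti and Cornuéjols [15] and to the parameters in Wolsey's analysis of submodular cover [16]. Curvature compares the smallest and largest marginal gains of each single node, and these can be far apart in subcritical networks. Exclusivity instead compares a sum of marginal gains with the gain of the whole set.

Alternating growth and pruning is the pattern of CoSaMP [17] and subspace pursuit [18] in sparse recovery. Chen and Kuhnle [19] prune nodes of nonpositive marginal value in non-monotone maximization. The function $s$ is an analogue of Kolmogorov's survival estimate for branching processes. Comparing the probability of meeting exactly one marked node with that of meeting at least one also occurs in the percolation argument of Aizenman and Barsky [20]. Rounding with probabilities $1-e^{-x}$ is used in [21].

## VI. Conclusion

Subcritical IC and LT models are exclusive, and exclusivity allows a greedy solution to be pruned and regrown until it is within a constant factor of optimal. The guarantee holds under external influence, and it holds with no shortfall whenever a margin is given. For subcritical IC models under CEA, the best polynomial-time ratio is $\Theta(\log(1/\gamma))$ as $\gamma\to0$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

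The leading constant for IC lies between $1/2$ and $3$ and is not determined here. We prove no matching lower bound for LT, and no constant ratio for LT models whose incoming weights sum to exactly 1. The algorithms have not been evaluated experimentally.
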